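# How many groups does it take to reduce unawareness to awareness?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary sensitive attribute, Gaucher, Schreuder and Chzhen reduced accuracy maximization under demographic parity without access to the attribute to the same problem with access to it, posed on two artificial groups. They left the case of $K>2$ groups open. We show that their reduction does not extend, and we determine how closely it can be approximated. If parity is imposed between the artificial groups, a constant loss is unavoidable for $K\ge3$, whatever their number. If each of $M$ artificial groups may receive its own threshold, the best worst-case loss in accuracy is of order $M^{-1/(K-2)}$, with constants independent of $K$. For the F-score the order is $M^{-1/(K-1)}$, so exact reduction already fails for two groups. For accuracy, we also characterize the populations that admit an exact reduction.

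## 1 Introduction

Decision rules are often required to be fair towards groups whose membership they may not observe. We study this situation, called *unawareness*, under the demographic parity constraint. Its counterpart, *awareness*, has a transparent solution: rank the individuals of each group by their probability of a positive label and accept the same top fraction everywhere. Gaucher et al. (2022) established this for accuracy and for the linear-fractional measures of Koyejo et al. (2014), such as the F-score.

For accuracy and two groups, the same paper turns an unaware problem into an aware one. The Hahn decomposition of the difference between the two feature distributions, used earlier by Chzhen and Schreuder (2020), produces two pseudo-groups. Each individual's label probability is rescaled into a pseudo-score, and the aware solution for these data is optimal for the original problem. This supports the observation of Lipton et al. (2018) that unaware methods implicitly guess the attribute. The extension to more groups was stated as an open problem.

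Subsequent work built on this decomposition also treats two groups. Divol and Gaucher (2024) solve unaware fair regression and show when thresholding it is optimal, and Generali Lince et al. (2026) relax the constraint. For any number of groups, the optimal classifier is known in terms of Lagrange multipliers (Gaucher et al., 2022; Chen et al., 2024; see Menon and Williamson, 2018, for two groups). The multipliers depend on the entire regression function, so this formula does not supply a reduction. Closest in spirit to our lower bounds is a numerical observation of Chen et al. (2024): under equalized odds, no single score orders the optimal decisions as the tolerance varies. Proxy groups have also been used to measure and enforce fairness constraints (Gupta et al., 2018; Diana et al., 2022). We know of no earlier lower bound on the number of pseudo-groups that a reduction needs.

**Contributions.**

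1. For $K\ge3$, reductions that impose parity between pseudo-groups lose an absolute constant, however many pseudo-groups they use (Theorem 1).
2. With a free threshold in each of $M$ pseudo-groups, the loss in accuracy on any given population is comparable to an explicit quantization error. This characterizes exact reducibility (Theorem 2).
3. For linear-fractional measures, the worst-case loss has order $M^{-1/(K-2)}$ or $M^{-1/(K-1)}$, according to whether a determinant of the coefficients vanishes (Theorem 3).

The lower bounds in the last two results allow both the pseudo-group and the pseudo-score to depend arbitrarily on an individual's features and label probability. The matching upper bounds are attained by exactly fair threshold rules.

## 2 Problem setup

Let $(X,S,Y)\in\mathcal X\times[K]\times\{0,1\}$, with $K\ge2$ and $p_s=\mathbb P(S=s)>0$. We call the law $P$ of $(X,S)$ the *population*. The regression function $\eta(x)=\mathbb E[Y\mid X=x]$ can be any measurable map into $[0,1]$. A classifier $g:\mathcal X\to[0,1]$ gives the probability of predicting $1$. Define
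$$\Delta(x)=\Big(\frac{\mathbb P(S=s\mid X=x)}{p_s}-1\Big)_{s\in[K]} .$$
This vector is bounded and centered, and $\mathbb E[g\Delta_s]=\mathbb E[g\mid S=s]-\mathbb E[g]$. Thus $g$ satisfies demographic parity, or is *fair*, exactly when $\mathbb E[g\Delta]=0$. The following assumption holds throughout.

**Assumption 1.** The law of $X$ is atomless.

We use it through Lyapunov's theorem, in the form given by Dvoretzky et al. (1951). For integrable $f_1,\dots,f_n:\mathcal X\to\mathbb R^N$, the vectors $\mathbb E[f_{i(X)}(X)]$ obtained from measurable maps $i:\mathcal X\to[n]$ form a convex set.

**Definition.** An *$M$-group reduction* is a measurable map
$$(\hat S,\psi):\mathcal X\times[0,1]\to[M]\times[-\infty,\infty],$$
which assigns a pseudo-group and a pseudo-score. A *monotone rule* is a function $\rho(x,y)=\varphi_{\hat S(x,y)}(\psi(x,y))$, where each $\varphi_j$ is nondecreasing with values in $[0,1]$. Its *output* is the classifier $x\mapsto\rho(x,\eta(x))$. It is a *threshold rule* if each $\varphi_j$ equals $0$ below some threshold and $1$ above it.

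For a performance measure $\mathrm U$, we study
$$L_M(P)=\inf_{(\hat S,\psi)}\ \sup_\eta\Big\{\max_{g\text{ fair}}\mathrm U(g)-\sup_{g\text{ a fair output}}\mathrm U(g)\Big\}.\tag{1}$$
The reduction may depend on $P$ and $\mathrm U$ in any way, and the rule is chosen with full knowledge of $\eta$. The restriction is that the pseudo-group and pseudo-score of $x$ depend on $\eta$ only through $\eta(x)$. Without it, the optimal classifier could serve as its own pseudo-score.

The construction of Gaucher et al. (2022) is a 2-group reduction. Its pseudo-group is the sign of $\Delta_1-\Delta_2$, and its pseudo-score is an increasing function of $(2y-1)/|\Delta_1-\Delta_2|$. Where $\Delta=0$, scores $\pm\infty$ encode the Bayes decision. In our notation, their result gives $L_2(P)=0$ for accuracy when $K=2$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathsf E$ for the linear span of the support of $\Delta$. For bounded $\Gamma:\mathcal X\to\mathbb R^d$, let $\sigma_\Gamma$ be the image of the measure $|\Gamma|\,d\mathbb P$ under $\Gamma/|\Gamma|$. Its quantization error (see Graf and Luschgy, 2000) is
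$$e_M(\Gamma)=\min_{|v_1|=\dots=|v_M|=1}\int\min_j|u-v_j|\,d\sigma_\Gamma(u).$$

For $h\in\mathbb R$ and $a\in[0,1]$, put $\ell(h,a)=h_+-ah\ge0$. If $g^\circ$ is fair and $h=\eta-\theta-\lambda\cdot\Delta$, then every classifier $g$ satisfies
$$\mathbb E[(\eta-\theta)(g^\circ-g)]=\mathbb E\,\ell(h,g)-\mathbb E\,\ell(h,g^\circ)-\lambda\cdot\mathbb E[g\Delta].\tag{2}$$
For $\theta=1/2$, the left side is half the difference in accuracy, $\mathrm{Acc}(g^\circ)-\mathrm{Acc}(g)$.

## 3 Parity between pseudo-groups: a warm-up

We first consider the literal extension of the two-group construction. A *parity reduction* fixes the following objects, using the population only:

- a partition $\mathcal X_0,\dots,\mathcal X_M$ of $\mathcal X$;
- for each $j\ge1$, a probability $Q_j$ equivalent to the law of $X$ restricted to $\mathcal X_j$;
- a pseudo-score $\psi$, and a decision on $\mathcal X_0$, both functions of $(x,\eta(x))$.

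Its output $g_\gamma$ thresholds the pseudo-score on each $\mathcal X_j$, $j\ge1$, so as to accept a $Q_j$-fraction $\gamma$. Tied points of $\mathcal X_j$ receive equal acceptance probabilities. This is the form of the optimal aware classifier, and we allow any $\gamma\in[0,1]$.

**Theorem 1.** *For every $K\ge3$ there is a population with the following property. For every parity reduction there is an $\eta$ such that, for all $\gamma$,*
$$\max_{g\text{ fair}}\mathrm{Acc}(g)-\mathrm{Acc}(g_\gamma)+2\max_s|\mathbb E[g_\gamma\Delta_s]|\ \ge\ \frac1{200}.\tag{3}$$

*Proof.* Let $X=(T,V)$, where $V$ is uniform on $[0,1]$ and independent of $(T,S)$. Take three equally likely groups in which the *type* $T\in[4]$ has laws
$$(\tfrac12,0,\tfrac14,\tfrac14),\qquad(\tfrac14,\tfrac14,\tfrac12,0),\qquad(0,\tfrac12,0,\tfrac12).$$
For $K>3$, split the third group at random. Then $T$ is uniform, $\Delta_1=(1,-1,0,0)$ and $\Delta_2=(0,0,1,-1)$ as functions of $T$. A classifier is fair when types 1 and 2 have equal acceptance rates and so do types 3 and 4.

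Suppose that each $\eta$ has an output violating (3), and select one. Given a set $B$ and a pattern $(a,b)\in\{\pm1\}^2$, put $\phi=a\Delta_1+b\Delta_2$. Set $\eta=1/2$ on $B$ and $\eta=(1+\phi)/2$ elsewhere. By (2), for any fair $g^\circ$, the left side of (3) is at least $\mathrm{err}(g_\gamma)-\mathrm{err}(g^\circ)$, where
$$\mathrm{err}(g)=\mathbb E\big[\mathbf 1_B\,|g-\mathbf 1\{\phi<0\}|\big].$$
The pseudo-scores on $B$ do not depend on the pattern. We make two choices of $B$ and express the results through
$$\iota=\mathbb P(\mathcal X_0)+\sum_{j\ge1}\Big(\mathbb P(\mathcal X_j)-\max_i\mathbb P(\mathcal X_j\cap\{T=i\})\Big).$$

First, let $B$ contain half of each $\mathcal X_j\cap\{T=i\}$, $j\ge0$. The classifier $g^\circ$ equal to $\mathbf 1\{\phi<0\}$ on $B$ and to $\mathbf 1\{\phi>0\}$ elsewhere is fair and has $\mathrm{err}(g^\circ)=0$. Let $e(x)$ be the error of the selected output at $x\in B$, averaged over the four patterns. On $\mathcal X_0$ we have $e=1/2$.

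If $x,x'\in B\cap\mathcal X_j$, $j\ge1$, have different types, some pattern asks to accept the lower-scored point and reject the other. Hence $e(x)+e(x')\ge1/4$, so the points of $B\cap\mathcal X_j$ with $e<1/8$ all have one type. It follows that some pattern has $\mathrm{err}(g_\gamma)\ge\iota/16$.

Second, assign to each $\mathcal X_j$, $j\ge1$, a most frequent type, and let $B$ be the union of those assigned type 1 or 3. Each of these two types has mass at least $1/4-\iota$ in $B$, and the other two have total mass at most $\iota$.

On $B$, outputs depend on the pattern only through $\gamma$, and they increase with $\gamma$ almost everywhere. The patterns $(1,-1)$ and $(-1,1)$ each ask to accept one of types 1 and 3 and to reject the other. Since their outputs are ordered on $B$, their errors sum to at least $1/4-\iota$. Let $g^\circ$ accept types 1 and 2 exactly when $a=-1$, and types 3 and 4 exactly when $b=-1$. It is fair and has $\mathrm{err}(g^\circ)\le\iota$.

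Thus one of the selected outputs makes the left side of (3) at least $\max\{\iota/16,\ 1/8-3\iota/2\}\ge1/200$, a contradiction. ∎

From now on we drop parity between pseudo-groups and study the more permissive quantity (1).

## 4 The misclassification risk

In this section $\mathrm U=\mathrm{Acc}$. We exclude the trivial case $\Delta=0$ and put
$$W=\operatorname{ess\,sup}|\Delta|,\qquad\alpha=\min\{\mathbb E|\lambda\cdot\Delta|:\lambda\in\mathsf E,\ |\lambda|=1\}>0 .$$

**Theorem 2 (Reduction and quantization).** *There is an absolute constant $c>0$ such that, for every population and every $M$,*
$$\frac{c}{W\sqrt K}\,e_M(\Delta)\ \le\ L_M(P)\ \le\ \frac{12}{\alpha}\,e_M(\Delta).$$
*An $M$-group reduction with no loss exists if and only if $\sigma_\Delta$ is supported on at most $M$ points.*

**Discussion.** For many groups, the role of the Hahn decomposition is played by the polar decomposition of $\Delta$ into length and direction. The direction lies on the unit sphere of $\mathsf E$, and $\dim\mathsf E\le K-1$. When $K=2$, that sphere has two points, which explains the known reduction.

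Suppose instead that $\dim\mathsf E\ge2$ and that the groups have real-analytic densities on $\mathbb R^n$. An atom of $\sigma_\Delta$ would give a nonzero $\nu\in\mathsf E$ with $\nu\cdot\Delta=0$ on a set of positive measure. By analyticity this would hold almost everywhere, contradicting the definition of $\mathsf E$. In particular, three distinct nondegenerate Gaussian groups never admit an exact reduction.

The proof rests on two lemmas, which also serve in Section 5 and are proved in Appendix A. Below, $G$ is a standard Gaussian vector in $\mathbb R^d$, independent of $X$.

**Lemma 1 (From reductions to quantizers).** *Let $d\ge2$ and let $\Gamma:\mathcal X\to\mathbb R^d$ satisfy $|\Gamma|\le W$. Let $B\subset\mathcal X$, $b>0$ and $\theta_0\in[b,1-b]$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and put $A=\mathbb E\|G\|$. Suppose that an $M$-group reduction has, for every $\|\mu\|\le1$ and every measurable $y:B\to[0,1]$, a monotone rule $\rho$ with*
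$$\mathbb E\big[\mathbf 1_B\,\ell\big(y(X)-\theta_0-\mu\cdot\Gamma(X),\ \rho(X,y(X))\big)\big]\le\varepsilon .$$
*Then $e_M(\Gamma\mathbf 1_B)\le C(A+W/b)\,\varepsilon$, where $C$ is an absolute constant.*

**Lemma 2 (From quantizers to exactly fair rules).** *Let $w\ge0$ be a bounded function, $j:\mathcal X\to[M]$ and $\theta_0\in[0,1]$. Consider the reduction*
$$\hat S(x,y)=j(x),\qquad\psi(x,y)=\frac{y-\theta_0}{w(x)},$$
*where $w(x)=0$ gives the score $+\infty$ if $y\ge\theta_0$ and $-\infty$ otherwise. Let $\theta\in[0,1]$ and $\varepsilon\le1/4$. Suppose that continuous maps $t_1,\dots,t_M:\mathsf E\to\mathbb R$ satisfy*
$$\mathbb E\big|\theta+\lambda\cdot\Delta-\theta_0-w\,t_{j(X)}(\lambda)\big|\le\varepsilon\,(1+\mathbb E|\lambda\cdot\Delta|)\quad\text{for all }\lambda\in\mathsf E .$$
*Then for every $\eta$ some threshold rule has a fair output $g$ with $\mathbb E[(\eta-\theta)(g'-g)]\le6\varepsilon$ for all fair $g'$.*

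*Proof of Theorem 2.* Take optimal centers $v_1,\dots,v_M$, and let $v_{j(x)}$ be the one nearest to the direction of $\Delta(x)$. Apply Lemma 2 with $w=|\Delta|$, $\theta=\theta_0=1/2$, $t_j(\lambda)=\lambda\cdot v_j$ and $\varepsilon=e_M(\Delta)/\alpha$. This gives the upper bound, which is trivial when $\varepsilon>1/4$. It also gives an exact reduction when $e_M(\Delta)=0$, that is, when $\sigma_\Delta$ has at most $M$ support points.

For the lower bound, assume $e_M(\Delta)>0$. Cut the sphere into finitely many pieces of diameter at most $\zeta$. By Assumption 1, there is a set $B$ such that $\sigma_{\Delta\mathbf 1_B}$ and $\sigma_\Delta/3$ give the same mass to each piece. Their integrals of any 1-Lipschitz function then differ by at most $\zeta\,\mathbb E|\Delta|$. Choose $\zeta$ so that this is at most $\min\{\alpha,e_M(\Delta)\}/12$. Then
$$e_M(\Delta\mathbf 1_B)\ge\tfrac14e_M(\Delta),\qquad\mathbb E[|\nu\cdot\Delta|\mathbf 1_B]\le\tfrac12\mathbb E|\nu\cdot\Delta|\quad\text{for all }\nu .$$

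Consider a reduction whose worst-case loss is less than $2\varepsilon$, and put $\|\mu\|=2W|\mu|$. Given $\|\mu\|\le1$ and $y:B\to[0,1]$, let $\eta=y$ on $B$ and $\eta=1/2+\mu\cdot\Delta$ elsewhere. Then $h=\eta-1/2-\mu\cdot\Delta$ vanishes outside $B$. By Lemma 4 in Appendix B, some fair $g^\circ$ equals $\mathbf 1\{h>0\}$ on $B$, so $\ell(h,g^\circ)=0$.

By (2), some fair output $g$ has $\mathbb E\,\ell(h,g)\le\varepsilon$. Lemma 1, with $\Gamma=\Delta$, $\theta_0=b=1/2$ and $A\le2W\sqrt K$, completes the proof. ∎

## 5 Non-decomposable performance measures

We turn to the measures
$$\mathrm U(g)=\frac{\mathsf n_0+\mathsf n_1\mathbb E[\eta g]+\mathsf n_2\mathbb E[g]}{\mathsf d_0+\mathsf d_1\mathbb E[\eta g]+\mathsf d_2\mathbb E[g]},$$
whose denominator we denote by $\mathsf D(g)$. The coefficients may involve $\pi=\mathbb P(Y=1)$. We therefore fix $\pi\in(0,1)$, reveal it to the reduction, and restrict the supremum in (1) to $\mathbb E\eta=\pi$. We view $\mathrm U$ as a function of the true and false positive masses $(a,f)\in\Pi=[0,\pi]\times[0,1-\pi]$.

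**Assumption 2.** The denominator is positive on $\Pi$. In the interior of $\Pi$, we have $\partial_a\mathrm U>0>\partial_f\mathrm U$. Perfect prediction beats both constant classifiers: $\mathrm U(\pi,0)>\max\{\mathrm U(0,0),\mathrm U(\pi,1-\pi)\}$.

**Theorem 3 (The number of pseudo-groups).** *Under Assumption 2, put*
$$m=\begin{cases}K-2&\text{if }\mathsf d_2\mathsf n_1=\mathsf n_2\mathsf d_1,\\K-1&\text{otherwise.}\end{cases}$$
*If $m=0$, then $L_2(P)=0$ for every population. If $m\ge1$, then for all $M\ge1$,*
$$c\,M^{-1/m}\ \le\ \sup_PL_M(P)\ \le\ C\,M^{-1/m}.$$
*The constants $c,C>0$ depend only on $\pi$ and the coefficients. A single population gives the lower bound for all $M$.*

The number of pseudo-groups needed for a small loss $\varepsilon$ is therefore $(\Theta(1)/\varepsilon)^m$. It is exponential in $K$ even when $\varepsilon$ is fixed. The following measures all satisfy Assumption 2.

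| Measure | $K=2$ | $K=3$ | $K\ge3$ |
|---|---|---|---|
| Accuracy, AM-measure | $2$, with no loss | $\Theta(1/\varepsilon)$ | $(\Theta(1)/\varepsilon)^{K-2}$ |
| $\mathrm F_b$-score, Jaccard | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon^2)$ | $(\Theta(1)/\varepsilon)^{K-1}$ |

The extra dimension in the second row is the optimal threshold, which for these measures depends on all of $\eta$.

To keep the upper constant independent of $K$, we need a quantizer adapted to the population. Approximating subspaces of $L^1$ by weighted step functions is a classical subject (Pełczyński and Rosenthal, 1975; Figiel et al., 1988). We claim no novelty for bounds of this kind, and prove the version we need in Appendix B.

**Lemma 3.** *Let $d\ge2$ and $\delta\in(0,1]$. Let $\Gamma$ be a bounded function of $X$ with values in a space of dimension at most $d$. There are an integer $J\le(C_0/\delta)^{d-1}$, vectors $v_1,\dots,v_J$, a bounded $w\ge0$ and a map $j:\mathcal X\to[J]$ such that*
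$$\mathbb E|\mu\cdot(\Gamma-w\,v_{j(X)})|\le2\delta\,\mathbb E|\mu\cdot\Gamma|\quad\text{for all }\mu .$$
*Here $C_0$ is an absolute constant.*

We also use the fact that a symmetric log-concave real random variable $\xi$ satisfies
$$\mathbb E\xi^2\le2(\mathbb E|\xi|)^2\tag{4}$$
(Karlin et al., 1961, applied to $|\xi|$). This covers linear functionals of a uniform point in a symmetric convex body.

*Proof of Theorem 3.* We refer to the two cases in the definition of $m$ as Case 1 and Case 2.

**Level sets.** We begin with the usual linearization (Koyejo et al., 2014; Puthiya Parambath et al., 2014). For $\omega$ in the compact interval $\mathrm U(\Pi)$, put
$$\kappa(\omega)=\mathsf n_1-\omega\mathsf d_1,\qquad\theta(\omega)=\frac{\omega\mathsf d_2-\mathsf n_2}{\kappa(\omega)},\qquad\gamma(\omega)=\frac{\omega\mathsf d_0-\mathsf n_0}{\kappa(\omega)}.$$
At a point where $\mathrm U=\omega$,
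$$\mathsf D\,\partial_a\mathrm U=\kappa(\omega)-(\omega\mathsf d_2-\mathsf n_2)\ge0,\qquad-\mathsf D\,\partial_f\mathrm U=\omega\mathsf d_2-\mathsf n_2\ge0 .$$
If both vanished, $\mathrm U$ would be constant. Hence $\kappa(\omega)>0$ and $\theta(\omega)\in[0,1]$, with $\theta(\omega)\in(0,1)$ when the point is interior. We have
$$\mathrm U(g)-\omega=\frac{\kappa(\omega)}{\mathsf D(g)}\Big(\mathbb E[(\eta-\theta(\omega))g]-\gamma(\omega)\Big),\tag{5}$$
and by compactness $\kappa/\mathsf D$ lies between two positive constants. Since $\theta'=(\mathsf d_2\mathsf n_1-\mathsf n_2\mathsf d_1)/\kappa^2$, the function $\theta(\cdot)$ is constant in Case 1 and strictly monotone in Case 2.

Set $\Gamma=\Delta$ in Case 1 and $\Gamma=(1,\Delta)$ in Case 2. Its values lie in a space of dimension at most $m+1$.

**Upper bound.** Let $m\ge1$ and $\delta=C_0M^{-1/m}$. Since $\mathrm U$ is bounded, we may assume $\delta\le1/8$. Lemma 3 gives $w$, $j$ and at most $M$ vectors $v_j$, none of which depends on $\eta$.

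Given $\eta$, let $g^*$ be an optimal fair classifier, which exists by weak-* compactness. Put $\theta=\theta(\mathrm U(g^*))$. Lemma 2 applies with $\varepsilon=2\delta$ and the following choices:

- in Case 1, $\theta_0=\theta$ and $t_j(\lambda)=\lambda\cdot v_j$;
- in Case 2, $\theta_0=0$ and $t_j(\lambda)=(\theta,\lambda)\cdot v_j$.

In both cases the reduction is independent of $\eta$. By (5), the resulting fair output satisfies
$$\mathrm U(g^*)-\mathrm U(g)=\frac{\kappa}{\mathsf D(g)}\,\mathbb E[(\eta-\theta)(g^*-g)]\le C\delta .$$
If $m=0$, then $\Delta$ takes values on two rays, and the same argument works with $\varepsilon=0$.

**The hard population.** Let $\omega_0$ be the value of $\mathrm U$ at an interior point close enough to $(\pi,0)$ that
$$\max\{\mathrm U(0,0),\mathrm U(\pi,1-\pi)\}<\omega_0<\mathrm U(\pi,0).$$
Put $\theta_0=\theta(\omega_0)$ and $b=\min\{\theta_0,1-\theta_0\}/2$. Evaluating (5) at these three corners gives
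$$(\pi-\theta_0)_+<\gamma(\omega_0)<\pi(1-\theta_0).$$

For small $\beta>0$, call $\omega$ *admissible* if $\omega=\omega_0$ in Case 1, and if $|\theta(\omega)-\theta_0|\le\beta$ in Case 2. By continuity, we can fix $\beta\in(0,b]$, independently of $K$, with two properties. In Case 2, every point of $[\theta_0-\beta,\theta_0+\beta]$ is a value of $\theta(\cdot)$. In both cases, for all admissible $\omega$ and all $a_1,a_2\in[0,\beta]$,
$$(\bar\eta-\theta(\omega))_+<\bar\gamma<\bar\eta\,(1-\theta(\omega)),\quad\text{where }\ \bar\eta=\frac{\pi-a_1}{1-\beta},\ \ \bar\gamma=\frac{\gamma(\omega)-a_2}{1-\beta}.\tag{6}$$
These inequalities force $\bar\eta\in(0,1)$.

Let $X=(Z,V)$, where $Z$ is uniform on the unit ball of $\{z\in\mathbb R^K:\sum_sz_s=0\}$ and $V$ is independent and uniform on $[0,1]$. Define
$$\mathbb P(S=s\mid X)=\frac{1+Z_s\mathbf 1\{V\le\beta\}}K .$$
Then $\Delta=Z\,\mathbf 1\{V\le\beta\}$. Let $B=\{V\le\beta/4\}$. Write $\mu=(\mu_0,\lambda)$ in Case 2, and $\mu=\lambda$ with $\mu_0=0$ in Case 1. The norm
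$$\|\mu\|=\frac{|\mu_0|}\beta+\frac{6|\lambda|}{b\sqrt K}$$
has $A\le1/\beta+6/b$, a bound independent of $K$.

**The hard regression functions.** Fix $\|\mu\|\le1$ and $y:B\to[0,1]$. Let $\omega$ be the admissible value with $\theta:=\theta(\omega)=\theta_0+\mu_0$. Set $\eta=y$ on $B$. On $\{\beta/4<V\le\beta\}$, set $\eta=\theta+\lambda\cdot Z$ if $|\lambda\cdot Z|\le b$, and $\eta=\theta$ otherwise. These values lie in $[0,1]$.

Put $h=\eta-\theta-\lambda\cdot\Delta=\eta-\theta_0-\mu\cdot\Gamma$. Since $\mathbb E(\lambda\cdot Z)^2\le|\lambda|^2/(K+1)\le b^2/36$,
$$a_1:=\mathbb E[\eta\,\mathbf 1\{V\le\beta\}]\le\beta,\qquad a_2:=\mathbb E[h_+\mathbf 1\{V\le\beta\}]\le\frac\beta4+\frac{\beta b}6\le\beta .$$
Split $\{V>\beta\}$ into two parts. Let $\eta$ equal $\bar\eta$ on the first, and be $\{0,1\}$-valued with mean $\bar\eta$ on the second. By (6), their proportions can be chosen so that $\mathbb E[(\eta-\theta)_+\mid V>\beta]=\bar\gamma$. Then
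$$\mathbb E\eta=\pi,\qquad\mathbb Eh_+=\gamma(\omega).$$

The function $h$ vanishes outside $F=B\cup\{|\lambda\cdot Z|>b\}\cup\{V>\beta\}$. Chebyshev's inequality gives $\mathbb P(|\lambda\cdot Z|>b)\le1/36$. By Cauchy–Schwarz and (4), for all $\nu$,
$$\mathbb E[|\nu\cdot\Delta|\mathbf 1_F]\le\Big(\frac14+\frac{\sqrt2}6\Big)\beta\,\mathbb E|\nu\cdot Z|\le\frac12\mathbb E|\nu\cdot\Delta| .$$
Lemma 4 therefore gives a fair $g^\circ$ with $\ell(h,g^\circ)=0$. It satisfies $\mathbb E[(\eta-\theta)g^\circ]=\mathbb Eh_+=\gamma(\omega)$, so $\mathrm U(g^\circ)=\omega$. By (2) and (5), every classifier $g$ satisfies
$$\mathrm U(g^\circ)-\mathrm U(g)=\frac{\kappa(\omega)}{\mathsf D(g)}\big(\mathbb E\,\ell(h,g)-\lambda\cdot\mathbb E[g\Delta]\big).\tag{7}$$
Applied to fair outputs, this verifies the hypothesis of Lemma 1 with $\varepsilon$ proportional to any number exceeding the reduction's worst-case loss. As $|\Gamma|\le\sqrt2$, we obtain $L_M(P)\ge c\,e_M(\Gamma\mathbf 1_B)$.

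**The quantization error.** Given $B$, the direction $u=\Gamma/|\Gamma|$ falls in any ball of radius $r$ with probability at most $(4r)^m$. In Case 1, $u$ is uniform on an $m$-dimensional sphere, and a cap of angular radius $\phi$ has measure at most $\phi^m$. In Case 2, $Z$ is uniform on an $m$-dimensional ball and is a 2-Lipschitz function of $u$.

Take $r=(2M)^{-1/m}/4$. For any $M$ centers, $u$ is farther than $r$ from all of them with conditional probability at least $1/2$. In Case 1, $|Z|$ is independent of $u$ and has mean at least $1/2$. In Case 2, $|\Gamma|\ge1$. Hence
$$e_M(\Gamma\mathbf 1_B)\ge\frac{\beta r}{16}\ge\frac\beta{128}\,M^{-1/m}.\qquad∎$$

**Remark (Approximate parity).** In (7) we have $|\lambda|\le\sqrt K$. The lower bound therefore persists if outputs need only satisfy $|\mathbb E[g\Delta]|\le c'M^{-1/m}/\sqrt K$, for a small enough $c'>0$.

## 6 Conclusion

Among the measures considered, an exact reduction exists for all populations only when there are two groups and the threshold is known in advance. In every other case, the required number of pseudo-groups grows as a power of the inverse loss, and Theorem 3 gives the exponent.

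These bounds concern reductions that transform $\eta$ pointwise, as the original one does. They do not obstruct algorithms that search for the Lagrange multipliers. Our hard regression functions need not be smooth, and the rates under smoothness or margin conditions remain open.

## A Proofs of the two comparison lemmas

### Proof of Lemma 1

We may assume $\varepsilon>0$ and $\Gamma\ne0$ on $B$. Write $\Gamma=wu$ with $w=|\Gamma|$, and put $q=\min\{b/W,\ 1/(16A)\}$. Fix a power of two $n$, and let $H=\{1/n,2/n,\dots,1\}$.

For $t\in H$, we abbreviate the argument $(x,\theta_0+qw(x)t)$ of $\hat S$, $\psi$ and $\rho$ to $(x,t)$. Applying the hypothesis with $\mu=qz$ shows that, for every $\|z\|\le16A$ and every measurable $t:B\to H$, some monotone rule satisfies
$$\mathbb E\big[\mathbf 1_B\,w\,\ell\big(t(X)-z\cdot u,\ \rho(X,t(X))\big)\big]\le\varepsilon/q .\tag{8}$$

**Step 1: one rule for all labels.** Fix $z$. By Helly's selection theorem, nondecreasing functions into $[0,1]$ are totally bounded in $L^1$ of any finite measure. Hence finitely many rules $\rho_1,\dots,\rho_N$ suffice to achieve (8), with bound $2\varepsilon/q$, for every $t(\cdot)$.

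As $t(\cdot)$ varies, the vectors of their $N$ losses form a convex set, by Lyapunov's theorem. This set is disjoint from $(2\varepsilon/q,\infty)^N$. Separating the two sets gives a convex combination $\rho_z$ of the $\rho_i$ whose loss is at most $2\varepsilon/q$ for every $t(\cdot)$, because $\ell$ is affine in its second argument. This combination is again a monotone rule. Put
$$R_z(x)=\max_{t\in H}\ell\big(t-z\cdot u(x),\ \rho_z(x,t)\big).$$
Choosing $t(x)$ to attain the maximum gives $\mathbb E[\mathbf 1_BwR_z]\le2\varepsilon/q$.

Since $\ell$ is 1-Lipschitz in its first argument, we can make $z\mapsto\rho_z$ piecewise constant using a finite net, at the cost of replacing $2$ by $3$. Set $R_z=0$ when $\|z\|>16A$. Then $R$ is jointly measurable, and
$$\mathbb E[\mathbf 1_B\,w\,R_G(X)]\le3\varepsilon/q .\tag{9}$$

**Step 2: a maximal inequality.** Put $c_0=\mathbb P(4\le\mathcal N(0,1)\le5)/24$. Call a radius $r\in\{2,1,1/2,\dots,1/n\}$ *bad* for $(x,t)$ if
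$$\mathbb P\big(|G\cdot u(x)-t|\le6r,\ R_G(x)\ge r/2\big)\ge c_0r .$$
Let $r(x,t)$ be the largest bad radius, or $0$ if there is none.

We use the Hardy–Littlewood covering argument. Fix $x$ and $a>0$, and consider the intervals $[t-6r,t+6r]$ with $t\in H$ and $r=r(x,t)>a$. Some subfamily has the same union and covers each point at most twice. Each interval contains at most $13rn$ points of $H$. Therefore
$$\#\{t\in H:r(x,t)>a\}\le\frac{26n}{c_0}\,\mathbb P(R_G(x)>a/2).$$
Integrating over $a$ gives $\frac1n\sum_tr(x,t)\le(52/c_0)\,\mathbb ER_G(x)$. By (9), we can fix $t\in H$ with
$$\mathbb E[\mathbf 1_B\,w\,r(X,t)]\le\frac{156\,\varepsilon}{c_0q}.\tag{10}$$

**Step 3: two points of one pseudo-group.** Let $x,x'\in B$ satisfy $\hat S(x,t)=\hat S(x',t)$ and $\psi(x,t)\le\psi(x',t)$. Denote their directions by $u,u'$. We claim that
$$|u-u'|\le2\max\{r(x,t),r(x',t)\}+1/n .\tag{11}$$

Suppose $\delta=|u-u'|\ge1/n$, and take the dyadic $r$ with $r\le\delta<2r$. Choose orthonormal $e_1,e_2$ such that
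$$u=ke_1-\tfrac\delta2e_2,\qquad u'=ke_1+\tfrac\delta2e_2,\qquad k=\sqrt{1-\delta^2/4}.$$
Write $G=G_1e_1+G_2e_2+G^\perp$, and consider the event
$$|G_1|\le2,\qquad|kG_1-t|\le r,\qquad4\le G_2\le5,\qquad\|G^\perp\|\le2A .$$

The first two conditions hold together with probability at least $r/6$. If $r\ge1$, they hold whenever $G_1\in[0,1]$. If $r\le1/2$, then $k\ge\sqrt3/2$, and they hold on an interval of length at least $2r$ inside $[-\sqrt3,\sqrt3]$, where the Gaussian density exceeds $1/12$.

Jensen's inequality gives $\mathbb E\|G^\perp\|\le A$ and $\|e_i\|\le A/\mathbb E|G_i|\le2A$. By Markov's inequality and independence, the event has probability at least $2c_0r$. On it, $\|G\|\le16A$ and
$$t-G\cdot u\in[r,6r],\qquad G\cdot u'-t\in[r,6r].$$
Monotonicity gives $\rho_G(x,t)\le\rho_G(x',t)$, so on this event
$$R_G(x)+R_G(x')\ge r\,(1-\rho_G(x,t))+r\,\rho_G(x',t)\ge r .$$
One of the two terms is thus at least $r/2$ on a sub-event of probability at least $c_0r$. The radius $r$ is bad for the corresponding point, which proves (11).

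**Step 4: the quantizer.** In each nonempty set $\{x\in B:\hat S(x,t)=j\}$, choose a point minimizing $r(\cdot,t)$, and let $v_j$ be its direction. By (10) and (11),
$$e_M(\Gamma\mathbf 1_B)\le\frac{312\,\varepsilon}{c_0q}+\frac Wn .$$
Let $n\to\infty$. ∎

### Proof of Lemma 2

For $\lambda\in\mathsf E$, put $N(\lambda)=\mathbb E|\lambda\cdot\Delta|$, which is a norm on $\mathsf E$. Let $\mathcal G_\lambda$ be the set of outputs with thresholds $t_j(\lambda)$ and arbitrary acceptance probabilities at the thresholds. Each $g\in\mathcal G_\lambda$ maximizes $(\eta-\theta_0-w\,t_{j(X)}(\lambda))\,g$ pointwise. The hypothesis then gives, for every classifier $g'$,
$$\mathbb E[(\eta-\theta-\lambda\cdot\Delta)(g'-g)]\le\varepsilon(1+N(\lambda)).\tag{12}$$
Take $g'=\mathbf 1\{\lambda\cdot\Delta<0\}$. Since $\Delta$ is centered and $|\eta-\theta|\le1$,
$$\lambda\cdot\mathbb E[g\Delta]\le1-\tfrac12N(\lambda)+\varepsilon(1+N(\lambda))\le\tfrac14(5-N(\lambda)).\tag{13}$$

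The sets $\Phi(\lambda)=\{\mathbb E[g\Delta]:g\in\mathcal G_\lambda\}\subset\mathsf E$ are nonempty, convex and uniformly bounded. Their graph is closed. Indeed, when thresholds converge, a subsequence of the corresponding rules converges pointwise to a rule with the limiting thresholds.

Choose $R$ so large that all these sets lie in the ball of radius $R$ in $\mathsf E$, and $N>5$ on its boundary. Apply Kakutani's fixed point theorem, on the product of two such balls, to
$$(\lambda,v)\mapsto\Big(\operatorname*{arg\,max}_{|\lambda'|\le R}\lambda'\cdot v\Big)\times\Phi(\lambda).$$
At a fixed point with $v\ne0$, we would have $|\lambda|=R$ and $\lambda\cdot v>0$, contradicting (13). Hence some $g\in\mathcal G_\lambda$ is fair, and (13) gives $N(\lambda)\le5$. For fair $g'$, the conclusion now follows from (12). ∎

## B Auxiliary results

The first result completes arbitrary decisions on part of the population to a fair classifier.

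**Lemma 4.** *If $\mathbb E[|\nu\cdot\Delta|\mathbf 1_F]\le\frac12\mathbb E|\nu\cdot\Delta|$ for all $\nu$, then every measurable $g:F\to[0,1]$ extends to a fair classifier.*

*Proof.* The set $\{\mathbb E[f\Delta\mathbf 1_{F^c}]:|f|\le1\}$ is compact and convex, with support function $\nu\mapsto\mathbb E[|\nu\cdot\Delta|\mathbf 1_{F^c}]$. By the hypothesis, it contains $-\mathbb E[(2g-1)\Delta\mathbf 1_F]$. Take a corresponding $f$, and put $g=(1+f)/2$ on $F^c$. Then $\mathbb E[(2g-1)\Delta]=0$, so $g$ is fair. ∎

It remains to construct the adapted quantizer.

*Proof of Lemma 3.* We work in the span of the support of $\Gamma$. If its dimension is at most one, two rays represent $\Gamma$ exactly. Otherwise we may assume that it is $\mathbb R^d$.

**An extremal norm.** Among seminorms $N$ with $\mathbb EN(\Gamma)=1$, minimize $I(N)=\int e^{-N(z)}dz$. Every linear functional $\mu$ dominated by such an $N$ has $\mathbb E|\mu\cdot\Gamma|\le1$, so these seminorms are uniformly Lipschitz. A minimizer $N$ exists by Arzelà–Ascoli and Fatou's lemma. It is a norm, since $I(N)<\infty$.

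Let $\mathcal B$ be its unit ball, and let $\zeta$ be uniform on $\mathcal B$. Compare $N$ with the norms $z\mapsto(N(z)+t|\mu\cdot z|)/(1+t\,\mathbb E|\mu\cdot\Gamma|)$, and differentiate at $t=0^+$. This gives
$$d\,I(N)\,\mathbb E|\mu\cdot\Gamma|\ge\int|\mu\cdot z|\,e^{-N(z)}dz=(d+1)\,I(N)\,\mathbb E|\mu\cdot\zeta| .$$
Together with (4), it follows that
$$\mathbb E(\mu\cdot\zeta)^2\le2(\mathbb E|\mu\cdot\Gamma|)^2 .\tag{14}$$
For $z\in\mathcal B$, the point $(z+\zeta)/2$ is uniform on a subset of $\mathcal B$ of relative volume $2^{-d}$. As $\mathbb E\zeta=0$, we also have
$$(\mu\cdot z)^2\le2^{d+2}\,\mathbb E(\mu\cdot\zeta)^2 .\tag{15}$$

**A random quantizer.** Write $\Gamma=wu$ with $w=N(\Gamma)$ and $N(u)=1$, so that $\mathbb Ew=1$. The shell $\{1-\delta\le N\le1+\delta\}$ has volume at most $d2^d\delta\operatorname{vol}\mathcal B$. Each set $u+\delta\mathcal B$ thus occupies a fraction at least $q=\delta^{d-1}/(d2^d)$ of it. By packing, $\partial\mathcal B$ has a $\delta$-net for $N$ with at most $2^d/q$ points.

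Draw $n=\lceil(d+2)/q\rceil$ independent uniform points in the shell. Map $u$ to the first one lying in $u+\delta\mathcal B$, or to a nearest net point if there is none. Let $\xi$ be the displacement.

For fixed $u$, the net is used with probability at most $2^{-d-2}$. Conditionally on its not being used, $\xi$ has the law of $\delta\zeta$. By (14) and (15), averaging over the sample gives
$$\mathbb E(\mu\cdot\xi)^2\le2\delta^2\,\mathbb E(\mu\cdot\zeta)^2\le4\delta^2(\mathbb E|\mu\cdot\Gamma|)^2 .$$

**Removing the randomness.** Each sample defines a matrix $\mathbb E_X[w\,\xi\xi^\top]$. By Carathéodory's theorem, its mean over samples is a convex combination of at most $d^2+1$ of its values. By Lyapunov's theorem, we can assign one of these samples to each $x$ so that the resulting matrix equals this mean. For this deterministic quantizer and every $\mu$, Cauchy–Schwarz gives
$$\mathbb E[w|\mu\cdot\xi|]\le\big(\mathbb E[w(\mu\cdot\xi)^2]\big)^{1/2}\le2\delta\,\mathbb E|\mu\cdot\Gamma| .$$
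It uses at most $(d^2+1)(n+2^d/q)\le(C_0/\delta)^{d-1}$ vectors. ∎
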